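# LONG TIES IN DYNAMIC PROGRAMMING WITH A SMALL INTEREST RATE AND SEVERAL HOLDING TIMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Miller and Veinott [10] compare stationary policies of an $S$ state decision process through the Laurent series of their returns in the interest rate. Their algorithm is finite because a tie that lasts through the term of index $S$ lasts forever. They also note that their results carry over to continuous time. Denardo [5] extended the expansion to Markov renewal programs, where each action takes a random time (see also [4]). We ask how long a tie can last in that setting, when the holding times are drawn from a fixed list of $d$ distributions.

One comparison involves only $S^2+S$ free probabilities and rewards, so a count of parameters suggests that about $S^2$ terms should do. This is false for $d\ge3$. Whenever the $d$ distributions have algebraically independent transforms, we construct ties of length $S^{3-2/d-\epsilon}$ for all large $S$. For generic distributions we prove that $O(S^{3-2/d})$ terms suffice. Thus the generic exponents for $d=2,3,4,\cdots$ are exactly $2,\ 7/3,\ 5/2,\cdots$.

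The construction also applies to the discrete time model of [10]. There the best general bound is of order $S$ [10], [13]. It has been lowered to $O((S(1+\log W))^{1/2})$ for deterministic transitions and integer rewards bounded by $W$ [1], [7]. We show that order $S$ is still needed when all but $S^{1/3+\epsilon}$ of the states have no choice, no chance and no reward.

**2. Preliminaries.** A *catalog* is a list of $d$ probability laws on $(0,\infty)$, each with a finite exponential moment. Let $T_i$ have the $i$th law, let $\rho>0$ be the interest rate, and put $\beta=(1+\rho)^{-1}$. The transforms

$$x_i(\rho)=E\beta^{T_i}=1+\sum_{l\ge1}c_{il}\rho^l,\qquad i=1,\cdots,d,$$

are analytic near $0$. Write $x=(x_1,\cdots,x_d)$. The *order* of a series in $\rho$, denoted ord, is the index of its first nonzero term. The zero series has order $\infty$.

A *process* has finitely many states and actions. Taking action $a$ in state $s$ earns $r(s,a)$ at once. A holding time then elapses, whose law is a member of the catalog determined by $s$ and $a$. Independently of that time, the next state is $t$ with probability $p(t\mid s,a)$. The model of [10] is the case $d=1$, $T_1\equiv1$.

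Let $F$ be the set of stationary policies. For $f\in F$, let $r(f)$ be the reward vector, and let $Q_\rho(f)$ be the transition matrix with each row multiplied by the transform of its holding time. The vector of discounted returns is $V_\rho(f)=[I-Q_\rho(f)]^{-1}r(f)$. It is meromorphic at $0$, and it is $O(\rho^{-1})$ because $1-x_i(\rho)\sim\rho ET_i$. Hence we may define $y_n$ and $\psi_n$ as in [10] by

$$V_\rho(f)=(1+\rho)\sum_{n\ge-1}\rho^ny_n(f),$$

$$\Delta_\rho(g,f)\equiv r(g)+Q_\rho(g)V_\rho(f)-V_\rho(f)=\sum_{n\ge-1}\rho^n\psi_n(g,f).$$

Let $Y(f)$ and $\Psi(g,f)$ be the matrices with columns $y_n(f)$ and $\psi_n(g,f)$. Let $Y_n(f)$ and $\Psi_n(g,f)$ consist of the columns of index at most $n$.

Call $n$ a *stopping index* for a process if, for all $f,g\in F$, every component of $\Delta_\rho(g,f)$ either vanishes identically or has order at most $n$. Lexicographic policy improvement can then be run on $\Psi_n$ in place of $\Psi$. Moreover $Y_n(f)=Y_n(g)$ then implies $Y(f)=Y(g)$, since

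$$\Delta_\rho(g,f)=[I-Q_\rho(g)][V_\rho(g)-V_\rho(f)].$$

These are the two conclusions of Theorem 4 of [10], with $n$ in place of $S$. For a given catalog, let $N(S)\le\infty$ be the least stopping index common to all processes with at most $S$ states.

Our examples are built from circuits. A *circuit* with $k$ inputs and $K$ gates consists of signals $v_1,\cdots,v_{k+K}$ and outputs $o_1,\cdots,o_k$. The first $k$ signals are the inputs, and

$$v_j=x_{i(j)}\sum_{l<j}a_{jl}v_l\quad(j>k),\qquad o_j=\sum_lb_{jl}v_l\quad(j\le k),$$

where the $a_{jl}$ and $b_{jl}$ are real constants. Thus linear combinations are free, and multiplying one signal by one $x_i$ costs one gate. The circuit *multiplies by* the polynomial $h$ if $o_j=h(x)v_j$ for all $j\le k$, identically in $x$ and the inputs.

The first lemma feeds each output into the next input, so that the same gates serve $k$ times. Signs are handled by the familiar device of keeping two copies of each signal.

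LEMMA 1. *Suppose a circuit with $k$ inputs and $K$ gates multiplies by $h$, and $h(x(\rho))$ has finite order $M$. Then there is a process with $2K+2k+2$ states, rewards in $\{-1,0,1\}$, and $F=\{f,g\}$, such that*

$$Y_{kM-1}(f)=Y_{kM-1}(g),\qquad\Psi_{kM-1}(g,f)=0,$$

*while $y_{kM}(f)\ne y_{kM}(g)$ and $\psi_{kM}(g,f)\ne0$. If the constants of the circuit are rational, the probabilities can be taken rational.*

PROOF. Rescale $v_{k+1},v_{k+2},\cdots$ in turn by small positive rationals, adjusting the constants, so that $\sum_l|a_{jl}|\le1$ for all $j$. Choose a rational $\lambda>0$ with $\lambda\sum_l|b_{jl}|\le1$ for all $j$.

The states are a start, an absorbing sink, and $(j,+)$ and $(j,-)$ for $1\le j\le k+K$. Say that an action *follows* the form $\sum_l\gamma_lv_l$ if it leads to $(l,\operatorname{sgn}\gamma_l)$ with probability $|\gamma_l|$, and otherwise to the sink. Every state except the start has one action.

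- State $(1,\pm)$ earns $\pm1$ and leads to the sink.
- For $2\le j\le k$, state $(j,\pm)$ follows $\pm\lambda o_{j-1}$.
- For $j>k$, state $(j,\pm)$ uses law $i(j)$ and follows $\pm\sum_la_{jl}v_l$.
- At the start, $f$ leads to the sink and $g$ follows $\lambda o_k$.

All other rewards are zero, and all other holding times have the first law.

Give the circuit the inputs $v_j=(\lambda x_1h)^{j-1}$, $j\le k$. Then $\lambda x_1o_j=(\lambda x_1h)^j$. Consequently the values $\pm v_j$ at $(j,\pm)$ and $0$ at the sink satisfy the equations $V=r+Q_\rho V$ at these states. By uniqueness they are the returns. The return from the start is therefore $0$ under $f$ and $(\lambda x_1h)^k$ under $g$.

No action leads to the start. So both $V_\rho(g)-V_\rho(f)$ and $\Delta_\rho(g,f)$ have the single nonzero component $(\lambda x_1h)^k$, whose order is $kM$. ∎

**3. Constructing long ties.** We need a circuit that multiplies many inputs by one arbitrary polynomial at little cost per input. Savings of this kind are known for Boolean branching programs (Potechin [12], Cook and Mertz [3]). Cook and Mertz recover the value of a polynomial from its values at translates of an arbitrary point. The next lemma is a noncommutative form of their idea, based on the standard commutation rule for differentiation and multiplication. It lets operators on polynomials in $\nu$ variables carry a polynomial in $2\nu$ variables, and this doubling is what takes us past $S^2$.

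Let $Z_i$ and $D_i$ denote multiplication by $z_i$ and differentiation in $z_i$, acting on polynomials in $z_1,\cdots,z_\nu$. For commuting scalars $\xi=(\xi_1,\cdots,\xi_\nu)$ and $\eta=(\eta_1,\cdots,\eta_\nu)$, put

$$L=\sum_{i=1}^\nu(\xi_iD_i-\eta_iZ_i).$$

LEMMA 2. *If $G(\xi,\eta)$ is a real polynomial of degree at most $e$, then*

$$G(\xi,\eta)I=\sum_{i+j\le e}L^iA_{ij}L^j,\tag{1}$$

*where $A_{ij}$ is a real linear operator that does not depend on $(\xi,\eta)$ and raises degrees in $z$ by at most $i+j$. If $G$ has rational coefficients, so does each $A_{ij}$.*

PROOF. The map $\delta A=LA-AL$ obeys the product rule and annihilates scalars. Also $\delta Z_i=\xi_iI$ and $\delta D_i=\eta_iI$. Let $A=Z^\alpha D^\gamma$ be a product of $q$ of these operators, in multi-index notation. When $\delta^qA$ is expanded by the product rule, a term survives only if $\delta$ falls once on each factor. Thus

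$$q!\,\xi^\alpha\eta^\gamma I=\delta^qA=\sum_{i+j=q}(-1)^j\binom qjL^iAL^j.$$

This is (1) for a monomial, and the general case follows by linearity. ∎

We combine (1) with two passes of the kind used by Paterson and Stockmeyer [11]. One pass forms powers and the other applies Horner's rule.

LEMMA 3. *Let $\xi_1,\cdots,\xi_\nu,\eta_1,\cdots,\eta_\nu$ be monomials in $x$ of degree at most $m$, and let*

$$h(x)=\sum_{0\le a,c<J}x_1^ax_2^c\,G_{ac}(\xi,\eta),$$

*where each $G_{ac}$ has degree at most $e$. Then some circuit with $k=\binom{e+\nu}{\nu}$ inputs and at most*

$$3^\nu k\,[\,4\nu em+2(e+1)(J-1)\,]$$

*gates multiplies by $h$. Its constants are rational if the coefficients of the $G_{ac}$ are.*

PROOF. Regard the inputs as the coefficients of a polynomial $v(z)$ of degree at most $e$. Let $A_{ij}^{ac}$ be the operators that Lemma 2 assigns to $G_{ac}$. Then

$$hv=\sum_{i=0}^eL^iR_i,\qquad R_i=\sum_{c<J}x_2^c\sum_{a<J}\ \sum_{j\le e-i}A_{ij}^{ac}\,(x_1^aL^jv).$$

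The degree of $R_i$ in $z$ is at most $3e-i$. Hence every polynomial formed below has degree at most $3e$, and is carried by at most $w=\binom{3e+\nu}{\nu}\le3^\nu k$ coefficients. Multiplying it by one $x_i$ costs at most $w$ gates. Applying $L$ costs at most $2\nu mw$ gates. Applying $A_{ij}^{ac}$ is free.

The circuit has four stages.

1. Form $L^jv$ for $j\le e$. This takes $e$ applications of $L$.
2. Form all the $x_1^aL^jv$. This takes $(e+1)(J-1)$ multiplications by $x_1$.
3. Form each $R_i$ by Horner's rule in $x_2$. This takes $(e+1)(J-1)$ multiplications in all.
4. Form $R_0+L(R_1+L(R_2+\cdots))$. This takes $e$ applications of $L$.

The outputs are the coefficients of the result $hv$. Adding the four costs gives the bound. ∎

THEOREM 1. *Suppose $d\ge2$ and the functions $x_1(\rho),\cdots,x_d(\rho)$ are algebraically independent over the reals. Then for each $\epsilon>0$ and all large enough $S$,*

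$$N(S)\ge S^{3-2/d-\epsilon}.$$

*The bound is attained by processes with two stationary policies, and in them the tie in $Y$ lasts as long as the tie in $\Psi$.*

PROOF. Fix an integer $\ell\ge1$. For each integer $b\ge2$ put

$$\nu=\ell(d-2),\qquad J=b^{2\ell},\qquad m=J/b,\qquad e=2\nu b.$$

The polynomials in $x$ of degree less than $J$ in each variable form a space of dimension $J^d$. So there is a nonzero $h$ among them with $\operatorname{ord}h(x(\rho))\ge J^d-1$. By hypothesis this order is finite.

Let $(\xi,\eta)$ list the $2\nu$ monomials $x_i^{b^j}$ with $3\le i\le d$ and $0\le j<2\ell$. Writing the exponents of $x_3,\cdots,x_d$ in base $b$ puts $h$ in the form required by Lemma 3. (If $d=2$, then $\nu=e=0$ and $k=1$.) We have $b^\nu\le k\le(e+1)^\nu$, so the number of gates is $O(b^\nu\cdot bJ)=O(b^{\ell d+1})$.

Lemma 1 now gives a constant $C$, depending only on $d$ and $\ell$, such that

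$$N(Cb^{\ell d+1})\ge b^\nu(J^d-1)\ge\tfrac12b^{\ell(3d-2)}.$$

Given $S$, take the largest $b$ with $Cb^{\ell d+1}\le S$. Then $N(S)$ is at least a positive constant times $S^{\ell(3d-2)/(\ell d+1)}$. The exponent exceeds $3-2/d-\epsilon$ when $\ell$ is large enough. ∎

REMARK. Fixed holding times that are linearly independent over the rationals satisfy the hypothesis, because distinct monomials in $x$ are then distinct powers of $\beta$. For instance, actions lasting $1$, $\sqrt2$ and $\sqrt3$ allow ties of length $S^{7/3-\epsilon}$.

We return to the model of [10], in which every action takes one period. Call a state *idle* if it has one action, earns nothing, and has one successor. The examples in the next theorem are explicit.

THEOREM 2. *For each $\epsilon>0$ there is a $c>0$ such that, for all large $S$, there is a discrete time process with $S$ states and $F=\{f,g\}$ having the following properties.*

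(a) *The probabilities are rational, the rewards lie in $\{-1,0,1\}$, and all but at most $S^{1/3+\epsilon}$ states are idle.*

(b) *$Y_n(f)=Y_n(g)$ and $\Psi_n(g,f)=0$ for all $n\le cS$, but $Y(f)\ne Y(g)$.*

PROOF. Fix $\nu$ with $1/(3\nu)<\epsilon$. For $b\ge2$, use the $2\nu$ fixed holding times $1,b,\cdots,b^{2\nu-1}$, so that $x_i=\beta^{b^{i-1}}$. Expand $(1-\beta)^{b^{2\nu}-1}$ and write each exponent of $\beta$ in base $b$. This gives an integer polynomial $h$ of degree at most $e=2\nu b$ with

$$h(x(\rho))=(1-\beta)^{b^{2\nu}-1}.$$

Apply Lemma 3 with $(\xi,\eta)=x$ and $m=J=1$, and then Lemma 1. We obtain a process with $O(b^{\nu+1})$ states whose two policies first differ at the index

$$k(b^{2\nu}-1)\ge\tfrac12b^{3\nu}.$$

Every state with holding time $\tau>1$ has one action and earns nothing. Put a chain of $\tau-1$ idle states in front of it, redirect its incoming transitions to the head of the chain, and reduce its own holding time to one. The return from the head equals the former return from the state. The new process runs in discrete time and has at most $Cb^{3\nu}$ states, where $C$ depends only on $\nu$.

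Take the largest $b$ with $Cb^{3\nu}\le S$, and pad with idle states leading to the sink. The tie has length at least $cS$, and only $O(S^{1/3+1/(3\nu)})$ states are not idle. ∎

**4. Bounding the length of ties.** Call a catalog *generic* if the moments $ET_i^l$ $(i\le d,\ l\ge1)$ are algebraically independent over the rationals. Since $c_{il}=E\binom{-T_i}{l}$, this is the same as asking that the $c_{il}$ be algebraically independent.

A random catalog is generic with probability one if every finite set of its moments has a joint density. For example, let the $i$th law put mass $2^{-j}U_{ij}$ at each integer $j\ge2$ and the rest at $1$, where the $U_{ij}$ are independent and uniform on $(0,1)$. Given the other $U_{ij}$, the first $l$ moments of this law are an invertible affine function of $U_{i2},\cdots,U_{i,l+1}$, by Vandermonde's determinant.

In Lemmas 4–6 the catalog is generic. We write $\operatorname{ord}R$ for $\operatorname{ord}R(x(\rho))$ when $R$ is a polynomial. The first step differentiates with respect to the generic data, in the manner of Ein, Küchle and Lazarsfeld [6].

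LEMMA 4. *Let $\mathbb K$ be a subfield of the reals of transcendence degree at most $\theta<\infty$ over the rationals.*

(a) *For any finite set $\Gamma$ of more than $\theta$ of the $c_{il}$, the field generated by $\mathbb K$ and all the $c_{il}$ has a nonzero derivation that vanishes on $\mathbb K$ and on every $c_{il}$ outside $\Gamma$.*

(b) *If $R$ has coefficients in $\mathbb K$, then $\operatorname{ord}R\le\operatorname{ord}(\partial R/\partial x_i)+\theta+1$ for each $i$.*

PROOF. Let $\Gamma'$ be the set of the $c_{il}$ outside $\Gamma$. Over $\mathbb Q(\Gamma')$, the field $\mathbb K(\Gamma')$ has transcendence degree at most $\theta$, while $\mathbb K(\Gamma',\Gamma)$ has transcendence degree greater than $\theta$. So the second field is a transcendental extension of the first. In characteristic zero such an extension has a nonzero derivation over its base, which proves (a).

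For (b), take $\Gamma=\{c_{i1},\cdots,c_{i,\theta+1}\}$ and let the derivation $D$ act on series coefficientwise. Then

$$D[R(x(\rho))]=(\partial R/\partial x_i)(x(\rho))\,Dx_i(\rho).$$

The last factor has order at most $\theta+1$. Applying $D$ cannot lower the order of a series, and (b) follows. ∎

The second step finds a derivative of low order that does not vanish for long.

LEMMA 5. *Let $R\ne0$ be a real polynomial of degree at most $S$, and let $B$ be a positive integer. Then there is a multi-index $\alpha$ with*

$$|\alpha|\le(d-1)S/B\qquad\text{and}\qquad\operatorname{ord}\partial^\alpha R\le SB^{d-1}.$$

PROOF. Use the variables $u_i=x_i-1$. We first prove the assertion with $u(\rho)$ replaced by the curve $\gamma(\rho)=(\rho,\rho^B,\cdots,\rho^{B^{d-1}})$.

Put $R_d=R$. For $i=d,\cdots,2$, divide $R_i$ by the highest power $(u_i-u_{i-1}^B)^{a_i}$ that divides it, and then set $u_i=u_{i-1}^B$. Call the result $R_{i-1}$. It is a nonzero polynomial in $u_1,\cdots,u_{i-1}$. By induction, $R_i$ has degree at most $S$ in each of $u_1,\cdots,u_{i-1}$. Hence $a_i\le S/B$.

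In the coordinates $w_1=u_1$ and $w_i=u_i-u_{i-1}^B$ $(i\ge2)$, the curve $\gamma$ is the $w_1$ axis. The coefficient of $w_2^{a_2}\cdots w_d^{a_d}$ in $R$ is $R_1(w_1)\ne0$. By the chain rule, some $\partial^\alpha R$ with $|\alpha|\le\sum a_i\le(d-1)S/B$ does not vanish identically on $\gamma$. Its restriction to $\gamma$ is a polynomial in $\rho$ of degree at most $SB^{d-1}$, and so has order at most $SB^{d-1}$.

Now consider the linear map that sends a polynomial $R$ of degree at most $S$ to the coefficients of index at most $SB^{d-1}$ in all the series $(\partial^\alpha R)(u(\rho))$ with $|\alpha|\le(d-1)S/B$. The entries of its matrix are integer polynomials in the $c_{il}$. We have shown that the map is injective when the $c_{il}$ are the coefficients of $\gamma$. So some minor of full column size is a nonzero integer polynomial. That minor cannot vanish at algebraically independent $c_{il}$. The map is therefore injective for a generic catalog, which is the assertion. ∎

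LEMMA 6. *Let $R\ne0$ have degree at most $S$, and let its coefficients generate a field of transcendence degree at most $\theta$. Then for every positive integer $B$,*

$$\operatorname{ord}R\le SB^{d-1}+(d-1)(\theta+1)S/B.$$

PROOF. Take $\alpha$ from Lemma 5 and apply part (b) of Lemma 4 $|\alpha|$ times. ∎

THEOREM 3. *For a generic catalog of $d$ laws,*

$$N(S)\le(2d-1)\,S\,(S+1)^{2-2/d}.$$

PROOF. Fix $f,g\in F$ and a state $s$. By Cramer's rule,

$$\det[I-Q_\rho(f)]\;\Delta_\rho(g,f)_s=R(x(\rho))\tag{2}$$

for a polynomial $R$ of degree at most $S$. Its coefficients are integer polynomials in the data of at most $S+1$ actions, namely those of $f$ and $g(s)$. Each action contributes one reward and at most $S-1$ free probabilities. We may therefore take $\theta=S^2+S$, so that $\theta+1\le(S+1)^2$.

If $R=0$, then $\Delta_\rho(g,f)_s$ vanishes identically. Otherwise its order is at most $\operatorname{ord}R$, since the determinant is analytic at $0$. Apply Lemma 6 with $B=\lfloor(S+1)^{2/d}\rfloor$, which is at least $\frac12(S+1)^{2/d}$. ∎

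For $d=1$ the bound is $S$, as in [10].

COROLLARY 1. *For a generic catalog of $d\ge2$ laws,*

$$\lim_{S\to\infty}\frac{\log N(S)}{\log S}=3-\frac2d.$$

PROOF. By Lemma 6 every nonzero real polynomial has finite order. Hence the transforms are algebraically independent, and Theorems 1 and 3 both apply. ∎

The examples of Section 3 use each law in many states. The last theorem shows that, for generic laws, such sharing is needed to defeat the count of parameters.

THEOREM 4. *If the catalog is generic and no two state-action pairs of an $S$ state process use the same law, then $S^2+2S$ is a stopping index for that process.*

PROOF. The polynomial $R$ in (2) now has degree at most one in each variable. Suppose $R\ne0$. Number the variables so that $x_1\cdots x_q$, with $q\le S$, is a monomial of $R$ of highest degree. Put

$$R_j=\partial^jR/\partial x_1\cdots\partial x_j,\qquad n_j=\operatorname{ord}R_j,\qquad m_j=\max(n_{j-1}-n_j-1,\,0).$$

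The $n_j$ are finite by Lemma 6, and $n_q=0$.

Suppose $\sum m_j>S^2+S$. Apply part (a) of Lemma 4 to $\Gamma=\{c_{jl}:j\le q,\ l\le m_j\}$, and let $j$ be the largest index for which the resulting derivation has $Dx_j\ne0$. Since $R_{j-1}$ does not involve $x_1,\cdots,x_{j-1}$,

$$D[R_{j-1}(x(\rho))]=R_j(x(\rho))\,Dx_j(\rho).$$

The left side has order at least $n_{j-1}$. The right side has order at most $n_j+m_j=n_{j-1}-1$, a contradiction. Therefore $\operatorname{ord}R=n_0\le q+\sum m_j\le S^2+2S$. ∎

Some restriction on the laws is needed in Theorem 3. Two different laws can share any prescribed number of moments, and Lemma 1 with $h=x_1-x_2$ then gives an arbitrarily long tie on eight states.

We have not determined whether the $\epsilon$ in Theorem 1 can be removed for $d\ge3$, or whether the exponent $1/3$ in Theorem 2 can be lowered. Fixed holding times are not generic, so Theorem 3 does not cover them. For those times the problem is to bound the multiplicity of the root $1$ of a determinant of sparse polynomials. Hrubeš [8] derived a polynomial bound on such multiplicities, for sums of products of sparse polynomials, from the real $\tau$-conjecture. A disproof of that conjecture has since been announced [9].

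Lemmas 1 and 3 are also related to the theorem of Backelin and Herzog [2] that some power of every form is a determinant of linear forms. What matters here is that the power is large while the matrix is only slightly larger than the square root of the number of coefficients.

## REFERENCES

[1] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

[2] BACKELIN, J. and HERZOG, J. (1989). On Ulrich-modules over hypersurface rings. *Commutative Algebra*, MSRI Publ. **15** 63–68. Springer, New York.

[3] COOK, J. and MERTZ, I. (2024). Tree evaluation is in space $O(\log n\cdot\log\log n)$. *Proc. 56th ACM Symp. Theory of Computing* 1268–1278.

[4] DEKKER, R. and HORDIJK, A. (1991). Denumerable semi-Markov decision chains with small interest rates. *Ann. Oper. Res.* **28** 185–212.

[5] DENARDO, E. V. (1971). Markov renewal programs with small interest rates. *Ann. Math. Statist.* **42** 477–496.

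[6] EIN, L., KÜCHLE, O. and LAZARSFELD, R. (1995). Local positivity of ample line bundles. *J. Differential Geom.* **42** 193–219.

[7] GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. D. (2025). Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545.

[8] HRUBEŠ, P. (2013). On the real $\tau$-conjecture and the distribution of complex roots. *Theory of Computing* **9** 403–411.

[9] A disproof of the $\tau$-conjecture for Newton polygons. Preprint, arXiv:2612.49731.

[10] MILLER, B. L. and VEINOTT, JR., A. F. (1969). Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* **40** 366–370.

[11] PATERSON, M. S. and STOCKMEYER, L. J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* **2** 60–66.

[12] POTECHIN, A. (2017). A note on amortized branching program complexity. *Proc. 32nd Computational Complexity Conference*, Article 4.

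[13] VEINOTT, JR., A. F. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* **40** 1635–1660.
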